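\documentclass{amsart}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\U}{\mathcal U}
\newcommand{\HH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}

\title{Sharp temporal decay in the optimal control of a kinetic equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study distributed optimal control of the Kolmogorov equation $u_t+vu_x-\epsilon u_{vv}=f$ on a rectangle with absorbing boundary, for an $L^2$ tracking cost with regularisation parameter $\alpha$. Without control constraints, we prove that the influence of the data on the optimal state and adjoint decays in time at the rate $\alpha^{-1/2}+c\gamma$, with $\gamma$ explicit and all constants absolute. Among estimates with a bounded prefactor, the order of $\gamma$ is optimal in every parameter regime. For fixed $\alpha$ and a fixed domain, this order is $\epsilon^{2/5}$ as $\epsilon\to0$. We also determine exactly the supremum of the rates valid for all closed convex control constraints and all $\alpha$; on a fixed domain it is of order $\epsilon^{1/3}$ as $\epsilon\to0$. The earlier decay estimate of Pim, Pryer and Trenam, posed in a hypocoercive norm, has a rate $\delta\le\epsilon$. For minimisers in their formulation we raise this rate to $(4\delta^2+3/\alpha)^{1/2}$ in the bound for the state, with the same constant.
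\end{abstract}

\maketitle

\section{Introduction}

Kinetic equations appear as constraints in control problems for particle transport, such as radiotherapy planning. When these problems are posed over long time intervals, one needs to know how quickly the optimal solution forgets a change in the data. This determines, for instance, how far ahead a receding-horizon computation has to look.

For linear-quadratic problems the qualitative answer is well understood. Under stabilisability and detectability assumptions, perturbations are damped exponentially, uniformly in the time horizon \cite{PZ,TZZ,GSS}. In the parabolic setting of \cite{BP}, any rate below the spectral gap of the closed-loop operator is admissible. Estimates that are uniform in singular limits are studied in \cite{HZ}, and hyperbolic systems with convex costs in \cite{Yang}. Optimal control of kinetic Fokker--Planck equations is considered in \cite{BK}. To our knowledge, none of these works determines how the rate depends on the diffusion and on the cost of the control for a kinetic equation.

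This dependence is delicate because the Kolmogorov operator $\K=v\partial_x-\epsilon\partial_v^2$ is degenerate and far from normal. Its decay comes from the interaction of transport with diffusion, which is the subject of hypocoercivity \cite{Villani}. For the uncontrolled equation, exponential decay with absorbing walls is proved in \cite{HJV}, and the rate $\epsilon^{1/3}$ is familiar from enhanced dissipation in shear flows \cite{BCZ,ABN}. Finite element methods that respect this structure are developed in \cite{Georgoulis,DGH,DG}.

The closest work to ours is that of Pim, Pryer and Trenam \cite{PPT}. They pose the tracking problem, with target $\D$ and regularisation parameter $\alpha$, on $(-L,L)\times(-1,1)$ in a norm $\|w\|_\HH^2=\|w\|^2+\ip{\nabla w}{M\nabla w}$. Their temporal decay theorem \cite[Theorem 4.9]{PPT} asserts that, for zero initial data, the state $u$ and adjoint $z$ satisfy
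\begin{equation}\label{eq:PPT}
\|u(T)\|_\HH^2+\alpha\|z(0)\|_\HH^2\le\frac1{\alpha\delta}\int_0^Te^{-\delta(T-s)}\|\D(s)\|_\HH^2\dd s .
\end{equation}
Here $\delta$ is a coercivity constant, and $\delta\le\epsilon$ for every admissible matrix $M$. Their formulation requires $H^2$ regularity and additional boundary conditions on the gradient.

Our main contribution is the sharp decay rate for the problem with $L^2$ cost, square-integrable data and the physical boundary conditions only. Set
\begin{equation}\label{eq:scales}
\nu:=\max\{\epsilon,\ \epsilon^{1/3}L^{-2/3}\},\qquad
\kappa:=\max\{\alpha^{1/2}\epsilon^2,\ \alpha^{1/10}\epsilon^{2/5}L^{-4/5}\},\qquad
\gamma:=\min\{\nu,\kappa\}.
\end{equation}
For unconstrained controls and zero initial data, Theorem \ref{thm:main} gives
\[
\alpha\mu\|u(t)\|+\|z(t)\|\le C\int_0^Te^{-\mu|t-s|}\|\D(s)\|\dd s,
\qquad \mu=\alpha^{-1/2}+c_0\gamma,
\]
for all $t\in[0,T]$, with absolute constants $C$ and $c_0$. Theorem \ref{thm:sharp} shows that no estimate of this kind with prefactor $K\ge1$ has a rate above $\alpha^{-1/2}+C\gamma\log(10K)$.

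The term $\alpha^{-1/2}$ reflects a general property of Hamiltonian operators with uniformly positive off-diagonal entries \cite{LRR}. The kinetic structure is carried by $\gamma$. For a self-adjoint operator with spectral gap $\nu$ the rate would be $(\alpha^{-1}+\nu^2)^{1/2}$, which for fixed $\alpha,L$ and small $\epsilon$ exceeds $\alpha^{-1/2}$ by a term of order $\epsilon^{2/3}$. The actual gain is larger, of order $\epsilon^{2/5}$. We obtain it from a hypocoercive functional for the coupled primal-dual system. This functional is indefinite and contains no derivatives, so it needs no extra boundary conditions.

We prove two further results. Under an arbitrary closed convex control constraint, every rate below $\|\K^{-1}\|^{-1}$ is admissible, and no larger rate works for all constraints and all $\alpha$ (Theorem \ref{thm:constraints}). For minimisers in the formulation of \cite{PPT}, the bound on $u(T)$ in \eqref{eq:PPT} holds with $(4\delta^2+3/\alpha)^{1/2}$ in place of $\delta$ in the exponential (Theorem \ref{thm:H}). The bound on $z(0)$ in \eqref{eq:PPT} cannot hold as stated (Remark \ref{rem:counter}), and for this reason our weights are centred at the time of observation.

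The paper is organised as follows. We fix the functional setting in \S\ref{sec:setup} and treat the uncontrolled equation in \S\ref{sec:hypo}. The main results are proved in \S\ref{sec:oc}. In \S\ref{sec:fem} we return to the formulation of \cite{PPT} and its finite element discretisation.

\section{Notation and problem setup}\label{sec:setup}

Let $\epsilon,\alpha,L,T>0$ and $\Omega:=(-L,L)\times(-1,1)$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(\Omega)$, and $\|\cdot\|_T$ for the norm of $L^2(0,T;L^2(\Omega))$. Integrals without limits are over $\Omega$. The letter $C$ denotes absolute constants. The inflow and outflow boundaries are
\[
\Gamma^-:=\{(x,v):|x|=L,\ |v|<1,\ xv<0\},\qquad \Gamma^+:=\{(x,v):|x|=L,\ |v|<1,\ xv>0\},
\]
and $\ip\cdot\cdot_{\Gamma^\pm}$ is the inner product of $L^2(\Gamma^\pm,|v|\dd v)$. The state equation is
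\begin{equation}\label{eq:state}
u_t+vu_x-\epsilon u_{vv}=f,\qquad u(0)=u_0,\qquad u=0\ \text{ on }\Gamma^-\cup\{v=\pm1\}.
\end{equation}

Let $V:=L^2(-L,L;H^1_0(-1,1))$ and $W:=\{w\in V:vw_x\in V'\}$. We use the following results of Baouendi and Grisvard \cite{BG}; see also \cite[\S2.1 and Appendix A]{DMR}. The space $H^1(\Omega)\cap V$ is dense in $W$. Traces extend continuously from $W$ to $L^2(\Gamma^\pm,|v|\dd v)$, and
\begin{equation}\label{eq:green}
\ip{vw_x}{\phi}_{V',V}+\ip{v\phi_x}{w}_{V',V}=\ip w\phi_{\Gamma^+}-\ip w\phi_{\Gamma^-}\qquad\text{for }w,\phi\in W.
\end{equation}
Finally, $\K w:=vw_x-\epsilon w_{vv}$ is a bijection from
\[
D(\K):=\{w\in W:\K w\in L^2(\Omega),\ w=0\text{ on }\Gamma^-\}
\]
onto $L^2(\Omega)$.

By \eqref{eq:green}, $\ip{\K w}w\ge\epsilon\|w_v\|^2$. Hence $\K$ has a bounded inverse and $-\K$ generates a contraction semigroup $S(t)$. The reflection $v\mapsto-v$ turns $\K$ into $-v\partial_x-\epsilon\partial_v^2$ with zero trace on $\Gamma^+$. This operator is bijective and, by \eqref{eq:green}, contained in $\K^*$, so it equals $\K^*$. By density, the positive part of $w\in D(\K)$ satisfies
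\[
\ip{\K w}{w^+}=\tfrac12\|w^+\|_{\Gamma^+}^2+\epsilon\|(w^+)_v\|^2\ge0 .
\]
Thus $(\lambda+\K)^{-1}$ preserves positivity for $\lambda>0$, and so do $S(t)$ and $S(t)^*$. Evolution equations are understood in the mild sense.

\begin{lemma}[Weighted energy relations]\label{lem:energy}
Let $F,G\in L^2(0,T;L^2(\Omega))$, and let $u,y\in C([0,T];L^2(\Omega))$ solve $u_t+\K u=F$ and $-y_t+\K^*y=G$. Let $0\le\omega\in C^\infty(\overline\Omega)$. Then $u,y\in L^2(0,T;V)$, the quantities differentiated below are absolutely continuous, and for almost every $t$
\begin{align}
\ddt\ip{\omega u}u&\le2\ip{\omega F}u+\ip{v\omega_xu}u-2\epsilon\ip{u_v}{(\omega u)_v},\label{eq:uu}\\
-\ddt\|y\|^2&\le2\ip Gy-2\epsilon\|y_v\|^2,\label{eq:yy}\\
\ddt\ip{\omega u}y&=\ip{\omega F}y-\ip{\omega u}G+\ip{v\omega_xu}y+\epsilon\int\omega_v(uy_v-u_vy).\label{eq:uy}
\end{align}
\end{lemma}

\begin{proof}
Suppose first that $F,G$ are $C^1$ in time, $u(0)\in D(\K)$ and $y(T)\in D(\K^*)$, so that the solutions are classical. Then \eqref{eq:green} gives \eqref{eq:uu} and \eqref{eq:yy} as equalities, with the additional terms $-\ip{\omega u}u_{\Gamma^+}$ and $-\|y\|_{\Gamma^-}^2$ on the right. It also gives \eqref{eq:uy}, which has no boundary term because $uy=0$ on $\Gamma^-\cup\Gamma^+$.

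Now approximate general data by data of this kind. The first two equalities, applied to differences with $\omega=1$, show that the solutions converge in $C([0,T];L^2(\Omega))\cap L^2(0,T;V)$ and that their traces converge in $L^2(0,T;L^2(\Gamma^\pm,|v|\dd v))$. We may therefore pass to the limit in the integrated equalities.
\end{proof}

Throughout we write
\[
\beta:=\alpha^{-1/2},\qquad \ell(k):=\min\{1,kL\}\quad\text{for }k>0 .
\]
The numbers in \eqref{eq:scales} are then characterised by
\begin{equation}\label{eq:balance}
\nu\,\ell(\nu)^2=\epsilon,\qquad \beta\kappa\,\ell(\kappa)^4=\epsilon^2 .
\end{equation}
In particular $\kappa\ell(\kappa)^4=(\nu/\beta)\,\nu\ell(\nu)^4$. Since $\ell$ is non-decreasing, it follows that
\begin{equation}\label{eq:kappanu}
\kappa\le\nu\max\{1,\nu/\beta\}.
\end{equation}

\section{Hypocoercivity for the Kolmogorov equation}\label{sec:hypo}

This section collects the facts about the uncontrolled equation that we need. We use a bounded weight that decreases along the characteristics. Weights of this general kind are common for kinetic equations in domains; see for example \cite{CM}.

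\subsection{A stationary inequality}

\begin{lemma}[Weighted Poincar\'e inequality]\label{lem:weight}
Let $k>0$ and $\ell=\ell(k)$. There is $g\in C^\infty(\overline\Omega)$ with
\[
|g|\le\tfrac12,\qquad|g_v|\le\ell^{-1},\qquad|g_{vv}|\le2\ell^{-2},\qquad0\le m:=-vg_x\le k,
\]
such that
\begin{equation}\label{eq:poincare}
k\|w\|^2\le4\ip{mw}w+k\ell^2\|w_v\|^2\qquad\text{for all }w\in V.
\end{equation}
\end{lemma}

\begin{proof}
If $\ell=1$, take $g=0$ and use the Poincar\'e inequality in $v$. Otherwise $\ell=kL$. Put $\xi=v/\ell$, $\theta(\xi)=\xi/(1+\xi^2)$ and $g=-(x/L)\theta(\xi)$. Then $|g|\le\frac12$ and $m=k\xi^2/(1+\xi^2)$. The derivative bounds follow from $\theta(\xi)=\operatorname{Re}(\xi+i)^{-1}$. Integrating by parts in $v$,
\[
\int\theta'(\xi)w^2=-2\ell\int\theta(\xi)ww_v\le\int\theta(\xi)^2w^2+\ell^2\|w_v\|^2 .
\]
This gives \eqref{eq:poincare}, because
\[
1-\theta'+\theta^2=\frac{\xi^2(4+\xi^2)}{(1+\xi^2)^2}\le\frac{4m}k .\qedhere
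\]
\end{proof}

\subsection{The time-dependent equation}

Let $\sigma:=\|\K^{-1}\|^{-1}$, the best constant in the stationary estimate $\sigma\|w\|\le\|\K w\|$.

\begin{proposition}[Uncontrolled decay]\label{prop:free}
We have $\|S(t)\|\le2e^{-\nu t/136}$ for $t\ge0$. There is also a non-zero $\chi\ge0$ in $L^2(\Omega)$ with $S(t)\chi\ge e^{-16\nu t}\chi$ for $t\ge0$. Consequently $\nu/272\le\sigma\le16\nu$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:weight} with $k=\nu$, so that $\nu\ell^2=\epsilon$, and let $\omega=1+g/8\in[\frac{15}{16},\frac{17}{16}]$. For $u=S(t)u_0$, we use \eqref{eq:uu}, Young's inequality and \eqref{eq:poincare} to find
\begin{align*}
\ddt\ip{\omega u}u&\le-\frac18\ip{mu}u-\frac{15\epsilon}8\|u_v\|^2+\frac\epsilon{4\ell}\|u\|\|u_v\|\\
&\le-\frac1{32}\big(4\ip{mu}u+\epsilon\|u_v\|^2\big)+\frac\nu{64}\|u\|^2
\le-\frac\nu{64}\|u\|^2\le-\frac\nu{68}\ip{\omega u}u .
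\end{align*}
This proves the upper bound.

For the lower bound, let $\hat x=8\nu x/\ell$ and $\hat v=2v/\ell$, so that $\K=4\nu(\hat v\partial_{\hat x}-\partial_{\hat v}^2)$. Set $Q=1-\hat x^2-(\hat v-\hat x)^2$ and $\chi=(Q^+)^2$. This function lies in $W^{2,\infty}(\Omega)$ and is supported in $\{|x|\le L/8,\ |v|\le1/\sqrt2\}$, so it belongs to $D(\K)$. Where $Q>0$,
\[
(\hat v\partial_{\hat x}-\partial_{\hat v}^2)Q^2=4Q^2-8(\hat v-\hat x)^2(1-Q)\le4Q^2 .
\]
Hence $\K\chi\le16\nu\chi$, and by positivity $e^{16\nu t}S(t)\chi$ is non-decreasing in $t$. The bounds on $\sigma$ follow from $\K^{-1}=\int_0^\infty S(t)\dd t$.
\end{proof}

The next lemma uses a standard property of positive semigroups, namely that the resolvent on the imaginary axis is dominated by its value at zero; compare \cite{Weis}.

\begin{lemma}[Space-time stability]\label{lem:spacetime}
If $h\in L^2(0,T;L^2(\Omega))$, $-z_t+\K^*z=h$ and $z(T)=0$, then
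\[
\sigma\|z\|_T\le\|h\|_T\qquad\text{and}\qquad\sigma\|z(t)\|^2\le2\|h\|_T^2\quad\text{for }t\in[0,T].
\]
\end{lemma}

\begin{proof}
Extend $h$ by zero, so that $z(t)=\int_0^\infty S(s)^*h(t+s)\dd s$. For $\tau\in\mathbb R$ and complex-valued $w$, positivity gives
\[
\Big|\int_0^\infty e^{i\tau s}S(s)^*w\dd s\Big|\le(\K^*)^{-1}|w|\qquad\text{a.e. in }\Omega .
\]
The first bound follows from Plancherel's theorem in time. The second follows from the first and \eqref{eq:yy}.
\end{proof}

\section{Optimal control}\label{sec:oc}

Let $u_0\in L^2(\Omega)$ and $\D\in L^2(0,T;L^2(\Omega))$, and let $\U\subset L^2(\Omega)$ be non-empty, closed and convex. We minimise
\[
J^T(u,f):=\frac12\|u-\D\|_T^2+\frac\alpha2\|f\|_T^2
\]
subject to \eqref{eq:state} and to $f(t)\in\U$ for almost every $t$. The reduced functional is continuous and strongly convex, so there is a unique minimiser. Computing its gradient by \eqref{eq:uy} with $\omega=1$ gives the necessary and sufficient conditions
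\begin{equation}\label{eq:KKT}
u_t+\K u=f,\qquad-z_t+\K^*z=\D-u,\qquad f=\Pi_\U(z/\alpha),\qquad u(0)=u_0,\quad z(T)=0,
\end{equation}
where $\Pi_\U$ is the projection onto $\U$ in $L^2(\Omega)$.

\subsection{Space-time control}

In this subsection and the next, $\U=L^2(\Omega)$. We begin with $\D=0$, and introduce
\[
y:=\beta z,\qquad p:=u-y,\qquad q:=u+y .
\]
Then \eqref{eq:KKT} reads $u_t+\K u=\beta y$ and $-y_t+\K^*y=-\beta u$. With $B:=-\epsilon\partial_v^2$ we therefore have, in the sense of distributions,
\begin{equation}\label{eq:pq}
p_t+vp_x+\beta p+Bq=0,\qquad q_t+vq_x-\beta q+Bp=0 .
\end{equation}

\begin{remark}[Origin of the exponent $2/5$]
The following heuristic is not used in the proofs. If $\beta$ is large and both unknowns behave roughly like $e^{-\beta t}$, then $q\approx Bp/(2\beta)$, and so
\[
p_t+\beta p+vp_x+\frac{\epsilon^2}{2\beta}\partial_v^4p\approx0 .
\]
The optimal feedback thus replaces second-order diffusion by fourth-order diffusion. Balancing this against transport at the velocity scale $\ell$ gives the second relation in \eqref{eq:balance}.
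\end{remark}

\begin{lemma}[Primal-dual energy relations]\label{lem:pq}
Let $\D=0$ and $0\le\omega\in C^\infty(\overline\Omega)$. Then
\begin{align}
\ddt\ip pq&\le-\epsilon\|p_v\|^2,\label{eq:cross}\\
\frac12\ddt\int\omega(p^2-q^2)&=-\beta\int\omega(p^2+q^2)+\frac12\int v\omega_x(p^2-q^2)+\epsilon\int q(\omega_{vv}p+2\omega_vp_v).\label{eq:indef}
\end{align}
Moreover $\|y\|\le\|u\|$ and $\ip uy\le0$ on $[0,T]$, and $\|u\|$ is non-increasing.
\end{lemma}

\begin{proof}
We use Lemma \ref{lem:energy} with $F=\beta y$ and $G=-\beta u$. Since $\ip pq=\|u\|^2-\|y\|^2$, adding \eqref{eq:uu}, with weight $1$, to \eqref{eq:yy} gives
\[
\ddt\ip pq\le-2\epsilon(\|u_v\|^2+\|y_v\|^2)=-\epsilon(\|p_v\|^2+\|q_v\|^2).
\]
For \eqref{eq:indef}, multiply \eqref{eq:uy} by $-2$, substitute
\[
-4uy=p^2-q^2,\qquad2(u^2+y^2)=p^2+q^2,\qquad2(uy_v-u_vy)=pq_v-qp_v,
\]
and integrate the term containing $q_v$ by parts.

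By \eqref{eq:cross}, and by \eqref{eq:indef} with $\omega=1$, both $\|u\|^2-\|y\|^2$ and $-\ip uy$ are non-increasing. Both are non-negative at $t=T$, since $y(T)=0$, and hence on $[0,T]$. Finally $\ddt\|u\|^2\le2\beta\ip uy\le0$.
\end{proof}

From now on we fix
\begin{equation}\label{eq:mu}
\eta:=10^{-6},\qquad c_0:=\eta/32,\qquad\mu:=\beta+c_0\gamma .
\end{equation}
We have not tried to optimise the numerical constants.

\begin{proposition}[Hypocoercivity of the optimality system]\label{prop:closed}
If $\D=0$, then $\|u(t)\|\le21e^{-\mu t}\|u_0\|$ for $t\in[0,T]$.
\end{proposition}

\begin{proof}
Suppose first that $\beta\le10^{-3}\nu$. By Duhamel's formula, Proposition \ref{prop:free} and $\|y\|\le\|u\|$,
\[
\|u(t)\|\le2e^{-\nu t/136}\|u_0\|+2\beta\int_0^te^{-\nu(t-s)/136}\|u(s)\|\dd s .
\]
Gr\"onwall's inequality gives $\|u(t)\|\le2e^{-(\nu/136-2\beta)t}\|u_0\|$. This suffices, since $\nu/136-3\beta\ge c_0\nu\ge c_0\gamma$.

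Suppose now that $\beta\ge10^{-3}\nu$. By \eqref{eq:kappanu} we have $\kappa\le10^6\beta$, so that $\rho:=\sqrt{\kappa/\beta}\le10^3$ and $\mu\le2\beta$. Take $\ell$, $g$ and $m$ from Lemma \ref{lem:weight} with $k=\kappa$. By \eqref{eq:balance},
\begin{equation}\label{eq:rho}
\epsilon\ell^{-2}=\beta\rho=\sqrt{\beta\kappa},\qquad\rho\epsilon=\kappa\ell^2 .
\end{equation}
Define
\[
\E:=\frac12\int(1+\eta g)(p^2-q^2)+\eta\rho\ip pq,\qquad N:=\frac12\ip{mp}p+\kappa\ell^2\|p_v\|^2 .
\]
Since $\eta/4+\eta\rho/2\le1/4$, and by \eqref{eq:poincare},
\begin{equation}\label{eq:Ebounds}
\tfrac14\|p\|^2-\tfrac34\|q\|^2\le\E\le\|p\|^2,\qquad\kappa\|p\|^2\le8N .
\end{equation}
Lemma \ref{lem:pq} with $\omega=1+\eta g$ yields
\[
\E'+2\beta\E\le-2\beta\int(1+\eta g)q^2+\frac\eta2\ip{mq}q-\eta N+\eta\int q\,(2\beta\rho p+\epsilon g_{vv}p+2\epsilon g_vp_v).
\]
As $\eta m\le\eta\kappa\le\beta$, the first two terms on the right sum to at most $-(\frac32-\eta)\beta\|q\|^2$. By \eqref{eq:rho} and \eqref{eq:Ebounds}, the last term is at most
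\[
\eta\sqrt{\beta\kappa}\,\|q\|\big(4\|p\|+2\ell\|p_v\|\big)\le14\eta\sqrt{\beta N}\,\|q\|\le\frac\eta2N+98\eta\beta\|q\|^2 .
\]
It follows that
\[
\E'+2\beta\E\le-\frac{\eta\kappa}{16}\|p\|^2-\beta\|q\|^2 .
\]
Using $\E\le\|p\|^2$ and $2c_0\gamma\le\eta\kappa/16$, we arrive at
\begin{equation}\label{eq:lyap}
\E'+2\mu\E+\beta\|q\|^2\le0 .
\end{equation}

Although $\E$ is an indefinite form, the terminal condition fixes its sign along the solution. Indeed, $e^{2\mu t}\E$ is non-increasing, and $p(T)=q(T)$ gives $\E(T)=\eta\rho\|u(T)\|^2\ge0$. Since $\|p(0)\|\le2\|u_0\|$, we obtain
\[
0\le\E(t)\le4e^{-2\mu t}\|u_0\|^2 .
\]
By \eqref{eq:Ebounds}, $\|u\|^2\le\frac12(\|p\|^2+\|q\|^2)\le2\E+2\|q\|^2$. Together with \eqref{eq:lyap} and $\E\ge0$, this gives $\beta\|u\|^2\le-2\E'$. As $\|u\|$ is non-increasing and $\mu\le2\beta$, for $t\ge1/\beta$ we have
\[
\|u(t)\|^2\le\beta\int_{t-1/\beta}^t\|u\|^2\dd s\le2\E(t-1/\beta)\le8e^4e^{-2\mu t}\|u_0\|^2 ,
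\]
and $8e^4<21^2$. For $t\le1/\beta$ we use $\|u(t)\|\le\|u_0\|\le e^2e^{-\mu t}\|u_0\|$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Temporal decay]\label{thm:main}
Let $\U=L^2(\Omega)$ and $\mu=\alpha^{-1/2}+c_0\gamma$, with $\gamma$ as in \eqref{eq:scales} and $c_0$ as in \eqref{eq:mu}. There is an absolute constant $C$ such that, for all $\epsilon,\alpha,L,T>0$ and $t\in[0,T]$, the solution of \eqref{eq:KKT} satisfies
\begin{align}
\|u(t)\|&\le Ce^{-\mu t}\|u_0\|+\frac C{\alpha\mu}\int_0^Te^{-\mu|t-s|}\|\D(s)\|\dd s,\label{eq:mainu}\\
\|z(t)\|&\le\frac C\mu e^{-\mu t}\|u_0\|+C\int_0^Te^{-\mu|t-s|}\|\D(s)\|\dd s.\label{eq:mainz}
\end{align}
\end{theorem}

\begin{proof}
We use the classical Riccati synthesis for bounded control and observation operators \cite[Part IV, Chapter 1]{BDDM}. It provides a strongly continuous family of bounded self-adjoint operators $P(t)$, $0\le t\le T$, with the following property. Let $\Phi$ be the evolution family generated by $-\K-P(\cdot)/\alpha$. Then the optimal state and adjoint on $(t,T)$, with zero target and initial value $w$, are
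\[
U(s)=\Phi(s,t)w,\qquad Z(s)=-P(s)U(s).
\]
Proposition \ref{prop:closed}, applied on $(t,T)$, and the formula $Z(t)=-\int_t^TS(s-t)^*U(s)\dd s$ give
\begin{equation}\label{eq:Phi}
\|\Phi(s,t)\|\le21e^{-\mu(s-t)},\qquad\|P(t)\|\le21/\mu .
\end{equation}

The target is handled by duality, as in \cite{PZ,HZ}. By \eqref{eq:uy}, the time derivative of $\ip Uz-\ip uZ$ is $-\ip U\D$. Integrating over $(t,T)$, and using that $w$ is arbitrary, we find
\begin{equation}\label{eq:r}
r(t):=z(t)+P(t)u(t)=\int_t^T\Phi(s,t)^*\D(s)\dd s .
\end{equation}
The state equation becomes $u_t+(\K+P/\alpha)u=r/\alpha$, and so
\[
u(t)=\Phi(t,0)u_0+\frac1\alpha\int_0^t\Phi(t,\tau)r(\tau)\dd\tau .
\]
Now \eqref{eq:mainu} follows from \eqref{eq:Phi}, \eqref{eq:r} and
\[
\int_0^{\min\{t,s\}}e^{-\mu(t+s-2\tau)}\dd\tau\le\frac{e^{-\mu|t-s|}}{2\mu}.
\]
Finally, \eqref{eq:mainz} follows from $z=r-Pu$ and $\alpha\mu^2\ge1$.
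\end{proof}

\begin{remark}[The estimate in squared form]
Let $u_0=0$ and $\Lambda:=2\alpha^{-1/2}+c_0\gamma$. The Cauchy--Schwarz inequality puts Theorem \ref{thm:main} in the form of \eqref{eq:PPT}:
\[
\|u(T)\|^2\le\frac C{\alpha\gamma}\int_0^Te^{-\Lambda(T-s)}\|\D\|^2\dd s,\qquad
\|z(0)\|^2\le\frac C\gamma\int_0^Te^{-\Lambda s}\|\D\|^2\dd s .
\]
\end{remark}

\subsection{Optimality of the rate}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\U=L^2(\Omega)$. There is an absolute constant $c_1>0$ with the following property. For all $\epsilon,\alpha,L>0$ there is $\varphi\in C_c^\infty(\Omega)$ with $\|\varphi\|=1$ such that, for every $T$, the optimal state with $u_0=\varphi$ and $\D=0$ satisfies
\begin{equation}\label{eq:lower}
\|u(t)\|\ge\tfrac1{10}e^{-t/\sqrt\alpha}\qquad\text{for }0\le t\le\min\{T,c_1/\gamma\}.
\end{equation}
Consequently, let $K\ge1$ and $\lambda\in\mathbb R$, and suppose that one of the following holds for all $T$:
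\begin{enumerate}
\item[(a)] $\|u(t)\|\le Ke^{-\lambda t}\|u_0\|$ for all $u_0$ and $t\in[0,T]$, when $\D=0$;
\item[(b)] $\|z(0)\|\le K\int_0^Te^{-\lambda s}\|\D(s)\|\dd s$ for all $\D$, when $u_0=0$.
\end{enumerate}
Then $\lambda\le\alpha^{-1/2}+c_1^{-1}\gamma\log(10K)$.
\end{theorem}

\begin{proof}
Let $\ell=\ell(\gamma)$ and $d=\epsilon/\ell^2$. By \eqref{eq:balance}, either $d=\gamma$ or $d^2=\beta\gamma$. In both cases $d^2/(\beta+d)\le\gamma$. We also have $\ell/L\le\gamma$.

Fix, once and for all, $\varphi_1\in C_c^\infty((-1,1)^2)$ with unit $L^2$ norm. Set
\[
\varphi(x,v)=(L\ell)^{-1/2}\varphi_1(x/L,v/\ell),\qquad b=\|B\varphi\|,\qquad\psi=\frac{B\varphi}{2\beta+4b}.
\]
Then $b$ is a fixed positive multiple of $d$, $\|\psi\|\le\frac14$ and $B\varphi-2\beta\psi=4b\psi$. By scaling,
\[
\|v\varphi_x\|+\|v\psi_x\|\le C\frac\ell L\le C\gamma,\qquad\|B\psi\|+b\|\psi\|\le C\frac{d^2}{\beta+d}\le C\gamma .
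\]
Let $I:=\ip p\varphi+\ip q\psi$. Testing \eqref{eq:pq} gives
\[
I'+\beta I=\ip p{v\varphi_x-B\psi}+\ip q{v\psi_x-4b\psi}.
\]
By Lemma \ref{lem:pq} and Proposition \ref{prop:closed}, $\|p\|,\|q\|\le2\|u\|\le42e^{-\beta t}$. Hence $|(e^{\beta t}I)'|\le C\gamma$. Also
\[
I(0)=1-\ip{y(0)}{u(0)}+\ip{q(0)}\psi\ge\tfrac12 .
\]
Thus $e^{\beta t}I(t)\ge\frac14$ for $t\le\min\{T,c_1/\gamma\}$, with $c_1$ absolute. Since $I\le\frac52\|u\|$, this proves \eqref{eq:lower}.

In case (a), take $u_0=\varphi$ and $t=T=c_1/\gamma$. In case (b), \eqref{eq:r} gives $\ip{z(0)}\varphi=\int_0^T\ip{\D(s)}{\Phi(s,0)\varphi}\dd s$. As $\D$ is arbitrary and $\Phi(\cdot,0)\varphi$ is continuous, (b) implies $\|\Phi(s,0)\varphi\|\le Ke^{-\lambda s}$ on $[0,T]$. We conclude as in case (a).
\end{proof}

In particular, for fixed $\alpha$ and $L$, the exponent $2/5$ cannot be lowered even if the prefactor is allowed to grow like a power of $1/\epsilon$.

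\subsection{Control constraints}

Under constraints the solution depends nonlinearly on the data, so we compare two solutions. Time-weighted duality arguments for convex problems are used in \cite{Yang}. To reach the exact threshold we conjugate the adjoint equation by an exponential weight, in the manner of Combes--Thomas and Agmon \cite{CT,Agmon}.

\begin{theorem}[Temporal decay under convex constraints]\label{thm:constraints}
Recall that $\sigma=\|\K^{-1}\|^{-1}\in[\nu/272,16\nu]$. Let $\alpha>0$, and let $\U$ be non-empty, closed and convex. Let $(u,z,f)$ be the difference of two solutions of \eqref{eq:KKT}, and $(u_0,\D)$ the difference of their data.
\begin{enumerate}
\item[(i)] If $0\le\lambda<\sigma$, then for all $T>0$ and $t\in[0,T]$
\begin{equation}\label{eq:constrained}
\frac{\|u(t)\|^2}{\sigma+\alpha^{-1/2}}+\sigma\|z(t)\|^2\le K\Big(\frac{e^{-2\lambda t}}\sigma\|u_0\|^2+\int_0^Te^{-2\lambda|t-s|}\|\D(s)\|^2\dd s\Big),
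\end{equation}
where $K=C(1-\lambda^2/\sigma^2)^{-2}$.
\item[(ii)] If $\lambda>\sigma$, there are $\alpha>0$ and a one-dimensional subspace $\U$ for which \eqref{eq:constrained} fails for every $K$ independent of $T$ and the data.
\item[(iii)] If $\lambda>16\nu$, the same failure occurs for the box constraint $\U=\{0\le f\le1\}$ and every $\alpha>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $t$, let $\phi(s)=-\lambda|t-s|$, and let a tilde denote multiplication by $e^\phi$. Let $R^2$ be the bracket in \eqref{eq:constrained}, and set $\vartheta=1-\lambda^2/\sigma^2$. We have
\[
\tilde u_s+\K\tilde u=\tilde f+\phi'\tilde u,\qquad-\tilde z_s+\K^*\tilde z=h:=\tilde\D-\tilde u-\phi'\tilde z .
\]
Integrate \eqref{eq:uy} with $\omega=1$, and substitute $\tilde u=\tilde\D-(h+\phi'\tilde z)$. This gives
\begin{align*}
-\ip{\tilde u(0)}{\tilde z(0)}&=\int_0^T\Big(\ip{\tilde f}{\tilde z}+\ip{\tilde u}{\phi'\tilde z-h}\Big)\dd s\\
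&=\|h\|_T^2-\lambda^2\|\tilde z\|_T^2+\int_0^T\Big(\ip{\tilde f}{\tilde z}+\ip{\tilde\D}{\phi'\tilde z-h}\Big)\dd s .
\end{align*}
Projections onto closed convex sets are firmly non-expansive, so $\ip fz\ge\alpha\|f\|^2$. Applying Lemma \ref{lem:spacetime} to $\tilde z$, we deduce
\[
\alpha\|\tilde f\|_T^2+\vartheta\|h\|_T^2\le\big(2\|\tilde\D\|_T+\sqrt{2/\sigma}\,\|\tilde u(0)\|\big)\|h\|_T\le3R\|h\|_T .
\]
Therefore $\|h\|_T$ and $\sqrt\alpha\|\tilde f\|_T$ are at most $3R/\vartheta$, and $\|\tilde u\|_T\le R+2\|h\|_T\le7R/\vartheta$. Since $\phi(t)=0$, Lemma \ref{lem:spacetime} and \eqref{eq:uu} give
\[
\sigma\|z(t)\|^2\le2\|h\|_T^2,\qquad\|u(t)\|^2\le\sigma R^2+2\|\tilde u\|_T\big(\|\tilde f\|_T+\sigma\|\tilde u\|_T\big),
\]
and \eqref{eq:constrained} follows.

(ii) Choose $k\in(\sigma,\lambda)$. The set of $\zeta\in D(\K^*)$ with $\|\K^*\zeta\|<k\|\zeta\|$ is non-empty and open in the graph norm. The map $\K^*+k$ is an isomorphism from $D(\K^*)$ onto $L^2(\Omega)$, and $D(\K)$ is dense. We may therefore choose such a $\zeta$ with $w:=-(\K^*+k)\zeta\in D(\K)$. For $b:=(\K-k)w$ we have
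\[
\ip b\zeta=k^2\|\zeta\|^2-\|\K^*\zeta\|^2>0 .
\]
Take $\U=\mathbb Rb$ and $\alpha=\ip b\zeta/\|b\|^2$, so that $\Pi_\U(\zeta/\alpha)=b$. For $T\ge2$ set
\[
(z,f)(t)=e^{-kt}\min\{1,T-t\}\,(\zeta,b).
\]
Let $u$ solve the state equation with $u_0=w$, and define $\D:=u-z_t+\K^*z$. Then \eqref{eq:KKT} holds. On $(0,T-1)$ we have $u=e^{-kt}w$ and $\D=0$, while on $(T-1,T)$ the norm $\|\D\|$ is bounded independently of $T$. Compare this solution with the zero solution at $t=T/2$. The left side of \eqref{eq:constrained} is a positive multiple of $e^{-kT}$, and the bracket is $O(e^{-\lambda T})$. Letting $T\to\infty$ proves the claim.

(iii) Take $\D=0$ and $u_0=\chi$ from Proposition \ref{prop:free}. The control $f=0$ gives $u=S(t)\chi\ge0$, and hence $z\le0$. So $\Pi_\U(z/\alpha)=0$ and \eqref{eq:KKT} holds. Since $\|u(t)\|\ge e^{-16\nu t}\|\chi\|$, comparison with the zero solution at $t=T\to\infty$ completes the proof.
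\end{proof}

\section{The hypocoercive formulation and its finite element discretisation}\label{sec:fem}

We now improve the state bound in \eqref{eq:PPT} in its original setting. Let $Y$ be a real inner product space with norm $\|\cdot\|_\HH$, and let $X$ be a normed space continuously embedded in $Y$. Let $a$ be a bilinear form on $X$ such that, for some $\delta>0$,
\begin{equation}\label{eq:coercive}
a(w,w)\ge\delta\|w\|_\HH^2\qquad\text{for all }w\in X.
\end{equation}
Call $(u,f)\in C^1([0,T];X)\times C([0,T];Y)$ \emph{admissible} if $u(0)=0$ and
\[
\ip{u_t}w_\HH+a(u,w)=\ip fw_\HH\qquad\text{for all }w\in X,\ t\in[0,T].
\]
In \cite{PPT}, $Y=H^1(\Omega)$, the space $X$ is a subspace of $H^2(\Omega)$, and $a(u,w)=\ip{vu_x}w_\HH+\epsilon\ip{u_v}{w_v}_\HH$. Their semi-discrete state equation has the same form, with finite element spaces $X\subset Y$, the stabilised form $a_h+s_h$, and its coercivity constant $\delta_h$. The following theorem applies to both. We argue directly from minimality, and take the existence of a minimiser as a hypothesis.

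\begin{theorem}[Temporal decay in the hypocoercive norm]\label{thm:H}
Assume \eqref{eq:coercive} and let $\D\in C([0,T];Y)$. Suppose that $(u,f)$ minimises $\int_0^T(\|u-\D\|_\HH^2+\alpha\|f\|_\HH^2)\dd s$ among admissible pairs. Let $\lambda\ge0$ satisfy $\vartheta:=1+\alpha(\delta^2-\lambda^2)>0$. Then, for $t\in[0,T]$,
\[
\|u(T)\|_\HH^2\le\frac1{4\alpha\delta\vartheta}\int_0^Te^{-2\lambda(T-s)}\|\D\|_\HH^2\dd s,\qquad
\|u(t)\|_\HH^2\le\frac1{\sqrt{\alpha\vartheta^3}}\int_0^Te^{-2\lambda|t-s|}\|\D\|_\HH^2\dd s .
\]
In particular, the choice $\vartheta=1/4$ gives
\[
\|u(T)\|_\HH^2\le\frac1{\alpha\delta}\int_0^T\exp\Big(-\sqrt{4\delta^2+3/\alpha}\,(T-s)\Big)\|\D\|_\HH^2\dd s .
\]
\end{theorem}

\begin{proof}
Let $\phi\in C^1([0,T])$ with $|\phi'|\le\lambda$. The pairs
\[
(\tilde u,h):=e^\phi(u,f+\phi'u)\qquad\text{and}\qquad e^{2\phi}(u,f+2\phi'u)
\]
are admissible. The first variation of the cost in the direction of the second pair vanishes, that is,
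\[
\int_0^T\Big(\|\tilde u\|_\HH^2+\alpha\|h\|_\HH^2-\alpha(\phi')^2\|\tilde u\|_\HH^2\Big)\dd s=\int_0^T\ip{e^\phi\D}{\tilde u}_\HH\dd s .
\]
Hence $\vartheta n^2+\alpha G\le dn$, where
\[
n^2:=\int_0^T\|\tilde u\|_\HH^2\dd s,\qquad d^2:=\int_0^Te^{2\phi}\|\D\|_\HH^2\dd s,\qquad G:=\int_0^T\|h\|_\HH^2\dd s-\delta^2n^2 .
\]
By \eqref{eq:coercive}, the derivative of $\|\tilde u\|_\HH^2$ is at most $2\ip{h-\delta\tilde u}{\tilde u}_\HH$. Therefore
\[
G=\int_0^T\Big(\|h-\delta\tilde u\|_\HH^2+2\delta\ip{h-\delta\tilde u}{\tilde u}_\HH\Big)\dd s\ge\int_0^T\|h-\delta\tilde u\|_\HH^2\dd s+\delta\|\tilde u(T)\|_\HH^2 .
\]
The same differential inequality then gives $\|\tilde u(t)\|_\HH^2\le2n\sqrt G$. Since $G\ge0$, we have $n\le d/\vartheta$ and $G\le d^2/(4\alpha\vartheta)$. It follows that
\[
\|\tilde u(T)\|_\HH^2\le\frac{d^2}{4\alpha\delta\vartheta},\qquad\|\tilde u(t)\|_\HH^2\le\frac{d^2}{\sqrt{\alpha\vartheta^3}} .
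\]
In the first bound take $\phi(s)=-\lambda(T-s)$. In the second take $\phi(s)=-\lambda\sqrt{(t-s)^2+\tau}$ and let $\tau\downarrow0$.
\end{proof}

\begin{remark}[The weight for the adjoint]\label{rem:counter}
The term $z(0)$ cannot be bounded as in \eqref{eq:PPT}. Let $M$ be any positive definite matrix admissible in \cite{PPT}, and let $0\ne\varphi\in C_c^\infty(\Omega)$. Let $j$ be smooth, with $j(0)=0$, $j'(0)=1$ and $j=0$ on $[1,\infty)$. Put $u=j(t)\varphi$, $f=u_t+\K u$ and $z=\alpha f$. Since $z(t)\in C_c^\infty(\Omega)$, integration by parts shows that
\[
w\mapsto\ip{u-z_t}w_\HH+a(w,z)
\]
extends to a bounded functional on $H^1(\Omega)$. Let $\D(t)$ be its Riesz representative for $\ip\cdot\cdot_\HH$. Then $(u,z)$ solves the optimality system \cite[(4.27)]{PPT} for every $T\ge1$, and $\D(t)=0$ for $t\ge1$. The right side of \eqref{eq:PPT} tends to zero as $T\to\infty$, whereas $z(0)=\alpha\varphi$ for all $T$.
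\end{remark}

\section{Concluding remarks}

For distributed control of the Kolmogorov equation on a rectangle with an $L^2$ cost, we have determined how the rate of temporal decay depends on the diffusion, the size of the domain and the cost of the control. Without constraints, the best rate with a fixed, sufficiently large prefactor exceeds $\alpha^{-1/2}$ by a quantity of order $\gamma$. The threshold for rates valid for all convex constraints and all $\alpha$ is exactly $\|\K^{-1}\|^{-1}$.

We leave two questions open. Theorem \ref{thm:sharp} bounds the rate in terms of the prefactor, and we have not shown that the closed-loop operator has an eigenvalue within $C\gamma$ of $\alpha^{-1/2}$. Also, our discrete result uses only coercivity, and it remains to find a high-order finite element method that retains the full rate of Theorem \ref{thm:main}.

\begin{thebibliography}{99}

\bibitem{Agmon} S. Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.

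\bibitem{ABN} D. Albritton, R. Beekie and M. Novack, \emph{Enhanced dissipation and H\"ormander's hypoellipticity}, arXiv:2105.12308.

\bibitem{BG} M. S. Baouendi and P. Grisvard, \emph{Sur une \'equation d'\'evolution changeant de type}, J. Funct. Anal. 2 (1968), 352--367.

\bibitem{BCZ} J. Bedrossian and M. Coti Zelati, \emph{Enhanced dissipation, hypoellipticity, and anomalous small noise inviscid limits in shear flows}, arXiv:1510.08098.

\bibitem{BDDM} A. Bensoussan, G. Da Prato, M. C. Delfour and S. K. Mitter, \emph{Representation and Control of Infinite Dimensional Systems}, 2nd ed., Birkh\"auser, 2007.

\bibitem{BK} T. Breiten and K. Kunisch, \emph{Improving the convergence rates for the kinetic Fokker--Planck equation by optimal control}, SIAM J. Control Optim. 61 (2023).

\bibitem{BP} T. Breiten and L. Pfeiffer, \emph{On the turnpike property and the receding-horizon method for linear-quadratic optimal control problems}, arXiv:1811.02421.

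\bibitem{CM} K. Carrapatoso and S. Mischler, \emph{The kinetic Fokker--Planck equation in a domain: ultracontractivity, hypocoercivity and long-time asymptotic behavior}, arXiv:2406.10112.

\bibitem{CT} J.-M. Combes and L. Thomas, \emph{Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators}, Comm. Math. Phys. 34 (1973), 251--270.

\bibitem{DMR} A.-L. Dalibard, F. Marbach and J. Rax, \emph{A nonlinear forward-backward problem}, arXiv:2203.11067.

\bibitem{DG} Z. Dong and E. H. Georgoulis, \emph{Hypocoercivity-preserving space-time Galerkin methods for kinetic Fokker--Planck equations}, arXiv:2606.29621.

\bibitem{DGH} Z. Dong, E. H. Georgoulis and P. J. Herbert, \emph{A hypocoercivity-exploiting stabilised finite element method for Kolmogorov equation}, arXiv:2401.12921.

\bibitem{Georgoulis} E. H. Georgoulis, \emph{Hypocoercivity-compatible finite element methods for the long-time computation of Kolmogorov's equation}, arXiv:1810.05137.

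\bibitem{GSS} L. Gr\"une, M. Schaller and A. Schiela, \emph{Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations}, J. Differential Equations 268 (2020).

\bibitem{HZ} M. Hern\'andez and E. Zuazua, \emph{Uniform turnpike property and singular limits}, arXiv:2308.15257.

\bibitem{HJV} H. J. Hwang, J. Jang and J. J. L. Vel\'azquez, \emph{The Fokker--Planck equation with absorbing boundary conditions}, arXiv:1311.4635.

\bibitem{LRR} H. Langer, A. C. M. Ran and B. A. van de Rotten, \emph{Invariant subspaces of infinite dimensional Hamiltonians and solutions of the corresponding Riccati equations}, Oper. Theory Adv. Appl. 130, Birkh\"auser, 2002.

\bibitem{PPT} A. Pim, T. Pryer and A. Trenam, \emph{Optimal control of a kinetic equation}, arXiv:2412.10747.

\bibitem{PZ} A. Porretta and E. Zuazua, \emph{Long time versus steady state optimal control}, SIAM J. Control Optim. 51 (2013).

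\bibitem{TZZ} E. Tr\'elat, C. Zhang and E. Zuazua, \emph{Steady-state and periodic exponential turnpike property for optimal control problems in Hilbert spaces}, SIAM J. Control Optim. 56 (2018).

\bibitem{Villani} C. Villani, \emph{Hypocoercivity}, Mem. Amer. Math. Soc. 202 (2009).

\bibitem{Weis} L. Weis, \emph{The stability of positive semigroups on $L_p$ spaces}, Proc. Amer. Math. Soc. 123 (1995).

\bibitem{Yang} H. Yang, \emph{Exponential turnpike in optimal boundary control of multi-dimensional first-order hyperbolic systems}, arXiv:2609.14601.

\end{thebibliography}

\end{document}
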